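\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{{\bf I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Weighted Averages of Stochastic Gradient Iterates:\\
A Short Proof of Asymptotic Normality and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wei, Zhu and Wu found a condition on the weights that is sufficient for a weighted
average of stochastic gradient descent (SGD) iterates to be asymptotically normal, and
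necessary when the loss is quadratic and the noise is not normal. We give a short,
self-contained proof. Sufficiency follows by telescoping one inequality for
characteristic functions: no remainder sums are split off and no central limit theorem
is invoked. Necessity reduces, in every dimension, to one deterministic inequality and a
few lines based on Liouville's theorem. For small step sizes it has a direct proof that
covers normal noise too. The proof of the main theorem allows weights of either sign.
\end{abstract}

\section{Introduction}

Averaging the iterates of the \citet{RM51} algorithm gives an asymptotically normal and
efficient estimator \citep{Ru88,PJ92}. In practice the average is often not uniform:
early iterates are discounted or discarded, or only the last one is kept. The main
theorem of \citet[Theorem 2.3]{WZW} treats all these choices together. It says that the
central limit theorem (CLT) holds when each observation has a negligible coefficient in
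the standardized linearized average. It also says that this condition is necessary in a
quadratic model with non-normal noise.

The original proof is the only one we know. For sufficiency, it splits the error into an
initial term, a martingale remainder, a Taylor remainder and a sum of independent
vectors. It bounds each remainder by cutting the sum at a large index and using a moment
estimate from earlier work. It then checks Lindeberg's condition and applies the
Lindeberg--Feller theorem. For necessity, it cites the L\'evy--Cram\'er theorem.

This paper shows that less is needed. One SGD step multiplies a characteristic function
by a Gaussian factor, up to a small error, and adding up these errors proves
sufficiency. This replaces both remainder estimates, the check of Lindeberg's condition
and the Lindeberg--Feller theorem. For necessity we keep the compactness argument of the
original, but prove the case of the L\'evy--Cram\'er theorem that occurs in one
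paragraph. We also supply a step that the original omits in dimension greater than one
(Remark \ref{rem:gap}). No result on stochastic approximation is quoted, and no
asymptotic formula for products of contraction factors is used.

\noindent{\textbf{Related Works.}} Most CLTs for stochastic approximation isolate a
leading sum, apply a general CLT to it and bound the remainders. This approach goes back
to \citet{Sa58}; see \citet{DK19} for weighted averages and \citet{CWWW26} for a recent
instance. Comparing characteristic functions one step at a time is also classical.
\citet{Fa68} used it for the last iterate, and \citet{Re11} gives an account of his
argument. Our use of it differs in that the nonlinear drift stays inside the one-step
bound and the weights are arbitrary. The induction in Lemma \ref{lem:mse} is a standard
one in the tradition of \citet{Ch54}. The idea of extracting a non-negligible summand
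and recognizing it as a factor of a normal law is taken from \citet{WZW}; a counterpart
for least squares appears in \citet{Hu73}. Our treatment of that factor is a shortened
form of the entire-function argument of \citet{Cr36}, for which see also
\citet[Appendix A.5]{Fo26}. We have not found Lemma \ref{lem:dir} elsewhere, although
its telescoping step resembles the usual proof of Hardy's inequality \citep{HLP52}.

Section \ref{sec:main} states the theorem. Section \ref{sec:ex} shows by two examples
that the hypotheses left implicit in the original statement cannot be removed, and
Section \ref{sec:disc} concludes. Appendices \ref{app:main} and \ref{app:aux} contain
the whole proof of the theorem. Appendix \ref{app:supp} proves the supplementary
propositions, on which the theorem does not depend.

\section{Asymptotic Normality for Weighted Averages}\label{sec:main}

\subsection{Overview}

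Let $F(x)=\E f(x,\xi)$, $x\in\R^d$, have minimizer $x^*$, and let $\xi_1,\xi_2,\ldots$
be independent copies of $\xi$. From a deterministic point $x_0$, define
\begin{equation}\label{eq:sgd}
x_k=x_{k-1}-\eta_k\nabla f(x_{k-1},\xi_k),\qquad
\tilde x_n=\sum_{k=1}^n w_{n,k}x_k,
\end{equation}
where the weights are real numbers with $\sum_{k=1}^n w_{n,k}=1$. Put
$A=\nabla^2F(x^*)$ and $S=\E[\nabla f(x^*,\xi)\nabla f(x^*,\xi)^\top]$, and set
\[
\Phi_{n,k}=\eta_k\sum_{l=k}^n w_{n,l}\prod_{j=k+1}^l(\I-\eta_jA),\qquad
V_n=\sum_{k=1}^n\Phi_{n,k}S\Phi_{n,k},\qquad
B_{n,k}=V_n^{-1/2}\Phi_{n,k}.
\]

We write $|\cdot|$ for the Euclidean and operator norms, $\smin$ for the smallest
singular value, and $\|X\|=(\E|X|^2)^{1/2}$. The imaginary unit is $\ii$. The letter $C$
denotes a constant that may change from line to line and never depends on $n$, $k$ or
the weights.

\subsection{Main Results}

\begin{assumption}\label{as1}
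$F$ is continuously differentiable, and there is $\mu>0$ such that
$\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\mu|x-y|^2$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as2}
Each $f(\cdot,\xi)$ is continuously differentiable, $\|\nabla f(x,\xi)\|<\infty$, and
$\|\nabla f(x,\xi)-\nabla f(y,\xi)\|\le L|x-y|$ for all $x,y$.
\end{assumption}

\begin{assumption}\label{as3}
(a) $\nabla F(x)=A(x-x^*)+O(|x-x^*|^2)$ as $x\to x^*$. (b) $S$ is nonsingular.
\end{assumption}

The first two assumptions are the ones listed by \citet{WZW}. The third is not listed
there, but their Appendix A.2 uses it: part (a) is their bound on the Taylor remainder,
and part (b) is what lets them bound $|B_{n,k}|$ by a multiple of $|B_{n,k}S^{1/2}|$.
The theorem is false if either part is deleted (Section \ref{sec:ex}).

By Assumption \ref{as2} and Fubini's theorem, $\E\nabla f(x,\xi)=\nabla F(x)$. Thus
$\nabla F$ is $L$-Lipschitz, the eigenvalues of $A$ lie in $[\mu,L]$, and the bound in
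(a) extends to all of $\R^d$. By (b), $V_n$ is invertible, because
$\Phi_{n,k}=\eta_kw_{n,k}\I$ at the last index $k$ with $w_{n,k}\ne0$.

\begin{theorem}[\citealp{WZW}]\label{thm}
Let $\eta_k=\eta k^{-\alpha}$ with $\eta>0$ and $1/2<\alpha<1$, and let Assumptions
\ref{as1}--\ref{as3} hold.

(i) If
\begin{equation}\label{cond}
\max_{1\le k\le n}|B_{n,k}|\to0,
\end{equation}
then for every $x_0$,
\begin{equation}\label{clt}
T_n:=V_n^{-1/2}(\tilde x_n-x^*)\stackrel{D}{\to}\mathcal N(0,\I).
\end{equation}

(ii) Suppose that $f(x,\xi)=\frac12|\xi-A^{1/2}x|^2$ and that the vector
$\nabla f(x^*,\xi)$ is not normal. If \eqref{clt} holds for some $x_0$, then
\eqref{cond} holds.
\end{theorem}

The original statement assumes $w_{n,k}\ge0$. We do not need this.

\begin{remark}\label{rem:gap}
When \eqref{cond} fails, the original proof of (ii) concludes that one projection
$v^\top\nabla f(x^*,\xi)$ is normal. For $d\ge2$ this is no contradiction, since a
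non-normal vector can have normal projections. Lemma \ref{lem:dir} closes the gap: if
some $B_{n,k}$ is large in one direction, then some $B_{n,l}$ is large in all
directions. The lemma is trivial for $d=1$.
\end{remark}

When the step sizes are small, necessity has a simpler cause. The average must forget
the starting point, and this alone forces \eqref{cond}. The proof uses neither Lemma
\ref{lem:dir} nor any characterization of the normal law.

\begin{proposition}\label{prop:small}
In the setting of Theorem \ref{thm}, let $f(x,\xi)=\frac12|\xi-A^{1/2}x|^2$,
$w_{n,k}\ge0$ and $\eta|A|<1$. If \eqref{clt} holds for every $x_0$, then \eqref{cond}
holds, whether or not the noise is normal.
\end{proposition}

\begin{remark}
Theorem \ref{thm}(ii), in contrast, contains a case of the L\'evy--Cram\'er theorem.
Take $d=1$, $x_0=x^*$, $A=\eta_1^{-1}+\eta_2^{-1}$, and put all the weight on $x_2$.
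Then $T_n$ is a fixed multiple of $\xi_2-\xi_1$, and (ii) says that this difference is
normal only if $\xi$ is.
\end{remark}

\section{Examples}\label{sec:ex}

Both examples use $\eta=1$, $x_0=x^*=0$, $\xi\sim\mathcal N(0,1)$, and the adaptive
weights of \citet{WZW},
\[
w_{n,k}=\frac{1+\eta_k^{-1}-\eta_{k+1}^{-1}}{n}\quad(k<n),\qquad
w_{n,n}=\frac1{n\eta_n},
\]
which are nonnegative and sum to one. For $1<\gamma\le2$, let
\[
r(x)=\frac12\int_0^{|x|}\min(1,u^{\gamma-1})\,du,\qquad
G(x)=\int_0^x(u-r(u))\,du .
\]
Then $G''$ is continuous, $1/2\le G''\le3/2$ and $G''(0)=1$.

\begin{proposition}\label{prop:ex}
In each of the following models, Assumptions \ref{as1} and \ref{as2} hold, $V_n$ is
invertible for large $n$, and \eqref{cond} holds, but $(T_n)$ is not tight.
\begin{enumerate}
\item $d=1$, $\gamma<1/\alpha$ and $f(x,\xi)=G(x)-\xi x$. Here Assumption \ref{as3}(b)
holds.
\item $d=2$, $\gamma=2$, $\alpha<2/3$ and $f((x,y),\xi)=G(x)+y^2-\xi(x+y)$. Here
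Assumption \ref{as3}(a) holds.
\end{enumerate}
\end{proposition}

The phenomenon in the first model is not new. A counterexample for uniform averaging
under weak smoothness is reported in the preprint arXiv:2407.10955, \emph{Enhancing
Stochastic Optimization for Statistical Efficiency Using ROOT-SGD with Diminishing
Stepsize}.

\section{Discussion}\label{sec:disc}

The proof separates the roles of the two bounds on $\alpha$. The bound $\alpha<1$ makes
the change in step size small compared with the contraction at each step, which gives
Lemmas \ref{lem:mse} and \ref{lem:dir}. The bound $\alpha>1/2$ enters the proof of the
theorem only once, when the one-step errors are summed. It remains natural to ask
whether \eqref{cond} is necessary for losses that are not quadratic. In that case the
summands are dependent, and our argument for (ii) does not apply.

\appendix
\section{Proof of Main Results}\label{app:main}

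Apart from elementary facts, we use three textbook results. Pointwise convergence of
characteristic functions to a characteristic function implies convergence in
distribution (L\'evy). A tight sequence in $\R^d$ has a subsequence that converges in
distribution (Helly). A harmonic function $h$ on $\mathbb C$ with
$|h(z)|\le C(1+|z|^2)$ is a polynomial of degree at most two in $\Re z$ and $\Im z$
(Liouville).

Translate so that $x^*=0$. Put $g(x,\xi)=Ax-\nabla f(x,\xi)$ and $Z=g(0,\xi)$, so $Z$
has mean zero and covariance $S$. The recursion \eqref{eq:sgd} becomes
$x_k=(\I-\eta_kA)x_{k-1}+\eta_kg(x_{k-1},\xi_k)$. Iterating and averaging gives
\begin{equation}\label{eq:rep}
T_n=B_{n,1}(\eta^{-1}\I-A)x_0+\sum_{k=1}^nB_{n,k}\,g(x_{k-1},\xi_k).
\end{equation}
By the definition of $V_n$, and then by taking traces,
\begin{equation}\label{eq:l2}
\sum_{k=1}^nB_{n,k}SB_{n,k}^\top=\I,\qquad
\sum_{k=1}^n|B_{n,k}|^2\le\frac d{\lambda_{\min}(S)}.
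\end{equation}

\subsection{Technical Lemmas}

Part (i) uses the first two lemmas and part (ii) uses the third. All three are proved in
Appendix \ref{app:aux}.

\begin{lemma}\label{lem:mse}
$\E|x_{k-1}|^2\le C\eta_k$ for all $k\ge1$.
\end{lemma}

\begin{lemma}\label{lem:step}
There is a function $\varepsilon\ge0$, with $\varepsilon(b)\to\varepsilon(0)=0$ as
$b\to0$, such that for all $x,b\in\R^d$ with $|b|\le1$,
\[
\big|\E e^{\ii b^\top g(x,\xi)}-e^{-b^\top Sb/2}\big|
\le C|b||x|^2+|b|^2\varepsilon(b).
\]
\end{lemma}

\begin{lemma}\label{lem:dir}
$\max_k|B_{n,k}|\le C\max_k\smin(B_{n,k})$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}[Proof of (i)]
Fix $t\in\R^d$ and put $b_k=B_{n,k}^\top t$ and $\rho_k=e^{-b_k^\top Sb_k/2}\le1$. By
\eqref{cond} and \eqref{eq:l2}, we have $\max_k|b_k|\to0$, $\sum_k|b_k|^2\le C$ and
$\prod_k\rho_k=e^{-|t|^2/2}$. Let
\[
\psi_k=\E\exp\Big(\ii\sum_{j=1}^k b_j^\top g(x_{j-1},\xi_j)\Big),\qquad\psi_0=1.
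\]
To bound $|\psi_k-\rho_k\psi_{k-1}|$, condition on $\xi_1,\ldots,\xi_{k-1}$, apply Lemma
\ref{lem:step} with $x=x_{k-1}$, and then apply Lemma \ref{lem:mse}. For large $n$ this
gives
\[
\big|\psi_n-e^{-|t|^2/2}\big|\le\sum_{k=1}^n|\psi_k-\rho_k\psi_{k-1}|
\le C\sum_{k=1}^n|b_k|\eta_k+C\max_k\varepsilon(b_k).
\]
Choose $2<p<1/(1-\alpha)$, so that $\sum_k\eta_k^{p/(p-1)}<\infty$. H\"older's
inequality yields
\[
\sum_k|b_k|\eta_k\le C\Big(\sum_k|b_k|^p\Big)^{1/p}\le C\max_k|b_k|^{1-2/p}\to0.
\]
Hence $\psi_n\to e^{-|t|^2/2}$. The deterministic term in \eqref{eq:rep} tends to zero
by \eqref{cond}, so $\E e^{\ii t^\top T_n}\to e^{-|t|^2/2}$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $g(x,\xi)=Z$ for all $x$, so the summands in \eqref{eq:rep} are $B_{n,k}Z_k$, where
the $Z_k$ are independent copies of $Z$. Suppose that \eqref{cond} fails. By Lemma
\ref{lem:dir} and \eqref{eq:l2}, there are indices $k_n$ such that $B_{n,k_n}$ converges
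to an invertible matrix $B$ along a subsequence. The vectors $T_n-B_{n,k_n}Z_{k_n}$ are
tight and independent of $Z_{k_n}$. Passing to a further subsequence, we obtain $Y$
independent of $Z$ with $BZ+Y\sim\mathcal N(0,\I)$. Since $Z$ is integrable with mean
zero, so is $Y$.

Fix a unit vector $t$, and let $u(z)=\E e^{zt^\top BZ}$ and $v(z)=\E e^{zt^\top Y}$. For
real $z$, we have $u(z)v(z)=e^{z^2/2}$ by independence and $u(z),v(z)\ge1$ by Jensen's
inequality, so each factor is at most $e^{z^2/2}$. Therefore $u$ and $v$ are entire, both
have modulus at most $e^{|z|^2/2}$, and their product is $e^{z^2/2}$ on $\mathbb C$. It
follows that
\[
e^{-|z|^2}\le|u(z)|\le e^{|z|^2}.
\]
Thus $\log|u|$ is harmonic and bounded in absolute value by $|z|^2$. By Liouville's
theorem it is a quadratic form, so $u(z)=e^{az^2}$ on $\R$ for some $a\ge0$. Hence
$t^\top BZ$ is normal for every $t$. Since $B$ is invertible, $Z$ is normal, a
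contradiction.
\end{proof}

\section{Proof of Auxiliary Lemmas}\label{app:aux}

Let $c=\mu/2$ and $q_k=\eta_{k-1}/\eta_k\in(1,2)$ for $k\ge2$. Since
$q_k=1+O(1/k)=1+o(\eta_k)$, we can fix $K\ge1$ such that
\begin{equation}\label{eq:K}
L\eta_k\le\frac{\mu}{2L}\le\frac12\quad\text{and}\quad
q_k(1-\mu\eta_k)\le1-c\eta_k\qquad\text{for all }k>K.
\end{equation}

\subsection{Proof of Lemma \ref{lem:mse}}

\begin{proof}
Put $a_k=\E|x_k|^2$. Squaring \eqref{eq:sgd} and using Assumptions \ref{as1} and
\ref{as2} gives
$a_k\le(1-2\mu\eta_k+2L^2\eta_k^2)a_{k-1}+2\eta_k^2\tr S$. So every $a_k$ is finite, and
for $k>K$, by \eqref{eq:K},
\[
\frac{a_k}{\eta_k}\le(1-c\eta_k)\frac{a_{k-1}}{\eta_{k-1}}+2\eta_k\tr S
\le\max\Big(\frac{a_{k-1}}{\eta_{k-1}},\frac{2\tr S}c\Big).
\]
Thus $a_k/\eta_k$ is bounded, and the lemma follows because $q_k<2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
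The vector $\Delta=g(x,\xi)-Z$ satisfies $\|\Delta\|\le2L|x|$ and
$|\E\Delta|=|Ax-\nabla F(x)|\le C|x|^2$. For real $u$ and $v$,
\[
|e^{\ii(u+v)}-e^{\ii u}-\ii v|
=|e^{\ii u}(e^{\ii v}-1-\ii v)+\ii v(e^{\ii u}-1)|\le v^2+|uv|.
\]
Take $u=b^\top Z$ and $v=b^\top\Delta$. By the Cauchy--Schwarz inequality,
\[
\big|\E e^{\ii b^\top g(x,\xi)}-\E e^{\ii b^\top Z}\big|
\le C\big(|b||x|^2+|b|^2|x|^2+|b|^2|x|\big)\le C\big(|b||x|^2+|b|^3\big),
\]
where the last step uses $|b|\le1$ and $2|b||x|\le|x|^2+|b|^2$. Finally, both
$\E e^{\ii b^\top Z}$ and $e^{-b^\top Sb/2}$ equal $1-b^\top Sb/2+o(|b|^2)$ as $b\to0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dir}}

\begin{proof}
Fix $n$ and write $\Phi_k=\Phi_{n,k}$. These matrices are diagonal in an orthonormal
eigenbasis of $A$, and
\begin{equation}\label{eq:back}
\Phi_n=\eta_nw_{n,n}\I,\qquad
\Phi_{k-1}=\eta_{k-1}w_{n,k-1}\I+q_k(\I-\eta_kA)\Phi_k .
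\end{equation}
Each weight adds only a multiple of $\I$, so we track the spread
$s_k=\lambda_{\max}(\Phi_k)-\lambda_{\min}(\Phi_k)$. With $m_k=\smin(\Phi_k)$, we have
$|\Phi_k|\le m_k+s_k$ and $s_n=0$.

Let $K<k\le n$. Write $\Phi_k=\theta\I+H$, where $\theta$ is an eigenvalue of $\Phi_k$
with $|\theta|=m_k$. The eigenvalues of $H$ lie in an interval $J$ of length $s_k$ that
contains $0$. Those of $q_k(\I-\eta_kA)$ lie in $[0,1-c\eta_k]$, so those of
$q_k(\I-\eta_kA)H$ lie in $(1-c\eta_k)J$. The matrix $\theta q_k(\I-\eta_kA)$ has spread
at most $2L\eta_km_k$. Hence, with $\kappa=2L/c$,
\begin{equation}\label{eq:spread}
s_{k-1}\le(1-c\eta_k)s_k+c\eta_k\,\kappa m_k .
\end{equation}
Downward induction gives $s_k\le\kappa\max_jm_j$ for $k>K$. By convexity,
\eqref{eq:spread} also holds with $s_{k-1}$, $s_k$ and $\kappa m_k$ replaced by their
squares. Since $\eta_{k+1}\le\eta_k$, this gives
\[
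\sum_{K<k\le n}(s_k^2-\kappa^2m_k^2)
\le\sum_{K<k\le n}\Big(\frac{s_k^2}{c\eta_{k+1}}-\frac{s_{k-1}^2}{c\eta_k}\Big)\le0 .
\]
For the remaining indices $k\le K$, \eqref{eq:back} gives $s_k\le C|\Phi_{k+1}|$, and so
$|\Phi_k|\le m_k+C|\Phi_{k+1}|$, where $\Phi_{n+1}=0$. Applying this at most $K$ times,
we conclude that
\[
\max_k|\Phi_k|\le C\max_km_k,\qquad\sum_k|\Phi_k|^2\le C\sum_km_k^2 .
\]
Now $|V_n|\le|S|\sum_k|\Phi_k|^2$ and
$\lambda_{\min}(V_n)\ge\lambda_{\min}(S)\sum_km_k^2$, so the second bound gives
$|V_n^{-1/2}|\le C|V_n|^{-1/2}$. The first then gives
\[
\max_k|B_{n,k}|\le C|V_n|^{-1/2}\max_km_k\le C\max_k\smin(B_{n,k}).\qedhere
\]
\end{proof}

\section{Supplementary Proofs}\label{app:supp}

\subsection{Proof of Proposition \ref{prop:small}}

\begin{proof}
By \eqref{eq:rep} and \eqref{eq:l2}, $\|T_n\|$ is bounded. So \eqref{clt} forces
$\E T_n=B_{n,1}(\eta^{-1}\I-A)x_0\to0$ for every $x_0$, that is, $B_{n,1}\to0$. In an
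eigenbasis of $A$, \eqref{eq:back} gives
$\Phi_{n,k-1}\ge(1-\eta_k|A|)\Phi_{n,k}\ge0$ entrywise. These matrices are diagonal and
$B_{n,k}B_{n,k}^\top=V_n^{-1/2}\Phi_{n,k}^2V_n^{-1/2}$, so
$|B_{n,k-1}|\ge(1-\eta_k|A|)|B_{n,k}|$. Thus $B_{n,k}\to0$ for each fixed $k$, and
\[
\max_k|B_{n,k}|\le|B_{n,1}|+|A|\sum_k\eta_k|B_{n,k}|.
\]
The sequences $(|B_{n,k}|)_k$ are bounded in $\ell^2$ and tend to zero in each
coordinate, hence weakly. Since $(\eta_k)\in\ell^2$, the right-hand side tends to zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ex}}

\begin{proof}
The claims about the assumptions follow from the bounds on $G''$, from $S=1$ in the
first model, and from $0\le r(x)\le x^2/4$ in the second.

In both models, the first coordinate $X_k$ of $x_k$ satisfies
$X_k=(1-\eta_k)X_{k-1}+\eta_k(\xi_k+r(X_{k-1}))$. Since $r\ge0$, we have $X_k\ge Y_k$,
where $Y_k$ solves the same recursion with $r=0$. For $k\ge1$, $Y_k$ is centered normal
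with variance at least $\eta_k/2$, by induction from
$(1-\eta_k)^2\eta_k/2+\eta_k^2\ge\eta_k/2$. So for $1\le k<n$,
\[
\P(X_k\ge\sqrt{\eta_n})\ge2\delta,\qquad\text{where }2\delta=\P(\xi\ge\sqrt2).
\]
The fraction of these $n-1$ events that occur is therefore at least $\delta$ with
probability at least $\delta$. Put $Q_n=\sum_{k=1}^nr(X_{k-1})$. Since
$r(\sqrt{\eta_n})=n^{-\alpha\gamma/2}/(2\gamma)$, there is $c_1>0$ such that
\begin{equation}\label{eq:Q}
\P(Q_n\ge c_1n^{1-\alpha\gamma/2})\ge\delta\qquad(n\ge2).
\end{equation}

\emph{First model.} By \eqref{eq:back}, $\Phi_{n,k}=1/n$. So $B_{n,k}=n^{-1/2}$ and
\eqref{cond} holds. But $T_n=n^{-1/2}(\sum_k\xi_k+Q_n)$ is not tight, by \eqref{eq:Q}
and $\alpha\gamma<1$.

\emph{Second model.} Here $A=\diag(1,2)$ and $Z=(\xi,\xi)^\top$. By \eqref{eq:back},
$n\Phi_{n,k}=\diag(1,(1+D_k)/2)$, where the numbers $D_k=D_{n,k}$ satisfy
\[
D_n=1,\qquad D_{k-1}=1-q_k+q_k(1-2\eta_k)D_k .
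\]
Beyond a fixed index, $|D_{k-1}|\le(1-\eta_k)|D_k|+\eta_k\,Ck^{\alpha-1}$. The induction
and the telescoping that follow \eqref{eq:spread} now give
\[
\max_k|D_k|\le C,\qquad
\sum_kD_k^2\le C+\eta_{n+1}^{-1}+C\sum_{k\le n}k^{2\alpha-2}\le Cn^\alpha .
\]
In particular $\bar D=n^{-1}\sum_kD_k\to0$, while $D_{n-j}\to1$ for each fixed $j$. So
$\sum_k(D_k-\bar D)^2\to\infty$. The matrix $n^2V_n$ has trace $O(n)$ and determinant
$\frac n4\sum_k(D_k-\bar D)^2$, so its smallest eigenvalue tends to infinity. Since
$|n\Phi_{n,k}|\le C$, condition \eqref{cond} holds. However, for $v=(1,-2)^\top$,
\[
|T_n|\ge\frac{v^\top\tilde x_n}{(v^\top V_nv)^{1/2}}
=\frac{Q_n}{(\sum_kD_k^2)^{1/2}}-\frac{\sum_kD_k\xi_k}{(\sum_kD_k^2)^{1/2}} .
\]
The last fraction is standard normal. By \eqref{eq:Q}, the one before it exceeds a
positive multiple of $n^{1-3\alpha/2}$ with probability at least $\delta$. Since
$\alpha<2/3$, $(T_n)$ is not tight.
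\end{proof}

\end{document}
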